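# Lazy Power Method for Online Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online Principal Component Analysis (PCA) when the learner may change its $d$-dimensional unit vector at most $S$ times in $T$ rounds. Earlier methods either pay a polynomial in $d$ or improve only as $1/\sqrt S$. Against an oblivious adversary we obtain expected regret of order
$$\sqrt{T\ln d}+\frac{T\ln d}{S}\,\ln\Big(e+\frac{S}{\ln d}\Big).$$
This rate, capped at $T$, is minimax optimal whenever $S$ is at most polynomial in $d$. The last logarithm is absent from prediction with expert advice, so a switching budget makes the matrix problem strictly harder than its diagonal case. The method takes a few power steps from a Gaussian vector at randomly placed time scales. A fixed scalar replaces the normalization of each step, which makes the gains telescope across scales.

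## I. Introduction

Following the leading eigenvector of a data stream is a basic step in compression, embedding and monitoring. In these uses a change of direction is expensive, since everything computed from the old direction has to be redone. It is therefore natural to ask how rarely a learner can move and still compete with the best direction in hindsight.

In round $t$ the learner picks a unit vector $w_t\in\mathbb R^d$ and then observes a symmetric gain matrix $0\preceq A_t\preceq I$. Its regret is
$$\lambda_{\max}\Big(\sum_{t=1}^TA_t\Big)-\mathbb E\sum_{t=1}^Tw_t^\top A_tw_t. \tag{1}$$
Diagonal gains give prediction with $d$ experts. With $S$ switches, the optimal regret for experts has order
$$\min\Big\{T,\ \sqrt{T\ln d}+\frac{T\ln d}{S}\Big\}. \tag{2}$$
Without a budget, general gains cost no more than diagonal ones [2]–[4], a phenomenon known as the free matrix lunch [5]. With a budget it was unknown, to our knowledge, whether anything close to (2) holds for matrices. We show that (2) holds up to one logarithm, and that this logarithm is necessary.

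### A. Notation and Preliminaries

Throughout, $d\ge2$, $S\ge1$, and
$$L=\ln d,\qquad \Lambda=\ln(e+S/L).$$
We write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the Schatten norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Definition 1 (Minimax regret).** $R(T,d,S)$ is the infimum of the worst-case value of (1) over randomized learners that always satisfy $|\{t\ge2:w_t\ne w_{t-1}\}|\le S$.

**Definition 2 (Gaussian release [17]).** For a nonzero $\Sigma\succeq0$, let $q$ have density $\|q\|^2/\operatorname{tr}\Sigma$ with respect to $\mathcal N(0,\Sigma)$. We denote the law of $q/\|q\|$ by $\mathcal G(\Sigma)$.

The weight cancels the normalization, so $w\sim\mathcal G(\Sigma)$ satisfies
$$\mathbb E\,ww^\top=\Sigma/\operatorname{tr}\Sigma. \tag{3}$$
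To sample $q$, pick an eigendirection with probability proportional to its eigenvalue, and replace the standard normal in that direction by a randomly signed $\chi_3$ variable.

**Adversary Model:** The adversary knows the algorithm but fixes all gains before the learner draws its randomness. This restriction is needed, because an adaptive adversary forces regret of order $T/\sqrt S$ even for scalar linear losses [16].

### B. Prior Art

Matrix multiplicative weights (MMW) attains regret $O(\sqrt{TL})$ and may move in every round [2]–[4]. Gaussian sketches reduce its cost [13], [14], and recent work reaches nearly optimal regret with linear memory [15]. The resources studied in those works are time and space. Holding MMW fixed on $S$ blocks meets a switching budget, but gives regret $O(T\sqrt{L/S})$.

For experts, lazy algorithms go back to [6], [7]. Altschuler and Talwar [8] prove the lower bound in (2) and match it up to logarithms. These methods couple consecutive action distributions, which must be close in total variation. Applied to a net of the sphere, or to perturbed leaders for PCA [11], [12], that approach costs a polynomial in $d$. So do the general lazy convex optimization bounds of [9], [10].

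Our power step echoes a design principle of Campbell, Scaglione and Peisert [1]. To analyze a private power method, they replace normalization by a predetermined scalar, so that the iterates stay linear in a Gaussian start. We likewise take an unnormalized step from a Gaussian start, and randomized acceptance fixes its denominator in expectation. This lets us compute the expected gain of a rarely taken power step, and add those gains over time scales without any coupling.

The step itself is Oja's [18], and sampling one term per scale is in the spirit of randomized multilevel estimation [19]. The extra logarithm recalls the one in the matrix Carleson embedding theorem [23], although we do not use that result.

**Contributions:**

- A one-vector algorithm has regret $O(\sqrt{TL}+TL\Lambda^2/S)$ (Theorem 1).
- Shaping the Gaussian covariance improves $\Lambda^2$ to $\Lambda$ (Theorem 2).
- A matching lower bound holds for $S\le d^{O(1)}$ (Theorem 3). It separates online PCA from experts.

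## II. Proposed Method

We begin with blocked MMW, then add a schedule of time scales, and finally specify the power step.

### A. Blocked Multiplicative Weights

Divide time into blocks of length $B$, padding the last block with zero gains. Fix $\varepsilon\in(0,1]$ and $\eta=\varepsilon/B$. At the start of a block, let $H$ be the sum of all earlier gains and set
$$\rho=e^{\eta H}/\operatorname{tr}e^{\eta H}.$$
For an interval $\nu$ in the block, define its centered average gain
$$V_\nu=\frac1{|\nu|}\sum_{t\in\nu}\big(A_t-\langle\rho,A_t\rangle I\big).$$
It belongs to $\mathcal V_\rho=\{A-\langle\rho,A\rangle I:0\preceq A\preceq I\}$. Every $V\in\mathcal V_\rho$ satisfies $\langle\rho,V\rangle=0$ and $\|V\|\le1$.

In an eigenbasis of $\rho$, put
$$Q_\rho(V)=\sum_{i,k}\frac{\rho_i-\rho_k}{\ln\rho_i-\ln\rho_k}V_{ik}^2\le\operatorname{tr}\rho V^2, \tag{4}$$
where the fraction means $\rho_i$ if $\rho_i=\rho_k$. Appendix A shows that over one block the potential $\eta^{-1}\ln\operatorname{tr}e^{\eta H}$ grows by at most
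$$\sum_{t\in\text{block}}\langle\rho,A_t\rangle+\varepsilon B\,Q_\rho(V_{\rm block}). \tag{5}$$
A base vector $w^\circ\sim\mathcal G(\rho)$, held for the whole block, earns the first term. The second term is large only when the centered gains reinforce each other. We recover it by betting on that reinforcement.

### B. Multiscale Schedule

Take $B=bK^J$ for integers $b,J\ge1$ and $K\ge2$. View a block as a $K$-ary tree whose level-$j$ nodes are intervals of length $\ell_j=bK^j$. Independently of $w^\circ$, toss a fair coin.

- On heads, the root is the only *active* node.
- On tails, draw a uniform leaf. For each $1\le j<J$, activate the next sibling, in cyclic order, of the leaf's level-$j$ ancestor.

The learner plays $w^\circ$ outside the active nodes. Inside an active node, it plays one vector on each child, chosen by a *rule*.

### C. Lazy Power Iteration

Our first rule uses $K=2$. Consider an active level-$j$ node whose children have averages $V_1,V_2$. Play $w^\circ$ on the first child, and then form the unnormalized power step
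$$x=w^\circ+\alpha_j(I-w^\circ w^{\circ\top})V_1w^\circ,\qquad \alpha_j=\frac1{J+j}. \tag{6}$$
On the second child, play $x/\|x\|$ with probability $\|x\|^2/2$, and otherwise play $w^\circ$. In expectation, the data-dependent denominator $\|x\|^2$ becomes the constant $2$.

**Algorithm 1: Lazy-PM.** For each block:

1. Compute $\rho$ and draw $w^\circ\sim\mathcal G(\rho)$.
2. Draw the active nodes.
3. Follow the rule on the active nodes and play $w^\circ$ elsewhere.
4. Add the block's gains to $H$.

## III. Analysis

We treat the upper bounds first and the lower bound second. Proofs are in the Appendix.

### A. Regret

The schedule reduces the regret analysis to an inequality at a single node.

**Definition 3 (Valid rule).** Suppose a rule plays $u_i$ on child $i$, using only $\rho$, the level, $w^\circ$, $V_1,\dots,V_{i-1}$ and fresh randomness. It is *valid* for functions $\psi_0,\dots,\psi_J$ on $\mathcal V_\rho$ if, at every level $j\ge1$ and for all $V_1,\dots,V_K\in\mathcal V_\rho$ with average $\bar V$,
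$$\sum_{i=1}^K\mathbb E\,u_i^\top V_iu_i\ \ge\ K\psi_j(\bar V)-\frac1K\sum_{i=1}^K\psi_{j-1}(V_i). \tag{7}$$

**Lemma 1.** *Suppose that for every $\rho$ the rule is valid with $\psi_J\ge2\varepsilon Q_\rho$ and $\psi_0\le a$. Then Algorithm 1 makes at most $(K+1)J\lceil T/B\rceil$ switches, and its regret is at most*
$$BL/\varepsilon+\lceil T/B\rceil\,ab/2.$$

A power step gains nothing if it starts at an eigenvector of the gains. The Gaussian start rules this out on average: one vector captures a constant fraction of the whole variance of $\rho$.

**Lemma 2.** *For $w\sim\mathcal G(\rho)$ and $V\in\mathcal V_\rho$,*
$$\mathbb E\|(I-ww^\top)Vw\|^2\ge\tfrac1{16}\operatorname{tr}\rho V^2.$$

**Theorem 1.** *With rule (6) and suitable parameters, Algorithm 1 makes at most $S$ switches and has regret $O(\sqrt{TL}+TL\Lambda^2/S)$. Apart from accumulating $H$, it uses at most one matrix-vector product per round and one eigendecomposition per block.*

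Rule (6) ignores the denominators in (4). Our second rule groups the entries of $V$ by the size of $|\ln\rho_i-\ln\rho_k|$. It realizes small responses through a change in the Gaussian covariance, which carries no second-order loss. It pays for large responses with a Schatten potential of order slightly above two.

**Theorem 2.** *For all $T,d,S$,*
$$R(T,d,S)\lesssim\sqrt{TL}+TL\Lambda/S.$$
*Algorithm 1 attains this bound with the explicit rule (12).*

### B. Optimality

The hard instance spreads weak correlations over $J$ time scales. A learner profits from only about one scale per switch, while the best fixed vector profits from all of them together.

**Theorem 3.** *For every $\kappa\ge1$ there is $c_\kappa>0$ such that, if $S\le d^\kappa$,*
$$R(T,d,S)\ge c_\kappa\min\big\{T,\ \sqrt{TL}+TL\Lambda/S\big\}.$$

Comparing the two terms in Theorems 2 and 3 gives the budget at which laziness becomes free.

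**Corollary 1.** *Let $T\le d^\kappa$ with $\kappa$ fixed, and let $T/\ln d\to\infty$. The number of switches necessary and sufficient for regret $O(\sqrt{T\ln d})$ has order*
$$\sqrt{T\ln d}\ \ln(T/\ln d).$$

## IV. Comparison with Baselines

We report no experiments. The table compares worst-case guarantees under a budget of $S$ switches.

| Method | Order of regret |
|---|---|
| Blocked MMW | $\sqrt{TL}+T\sqrt{L/S}$ |
| Lazy experts on a net of the sphere | $\sqrt{dT\ln T}+dT\ln T/S$ |
| Theorem 1 | $\sqrt{TL}+TL\Lambda^2/S$ |
| Theorem 2 | $\sqrt{TL}+TL\Lambda/S$ |

For regret $O(\sqrt{TL})$, blocked MMW needs order $T$ switches, and the net guarantee is too weak for any budget. Our method needs $\widetilde O(\sqrt T)$.

The separation from experts requires the upper bound in (2) with a hard budget and no hidden logarithm. We include a short proof for completeness.

**Proposition 1.** *For diagonal gains, regret $O(\sqrt{TL}+TL/S)$ is attainable with at most $S$ switches.*

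## V. Conclusion

We determined the minimax regret of online PCA under a switching budget, up to constants, whenever the budget is polynomial in the dimension. The rate exceeds the experts rate by one logarithm.

Several questions remain. When $S$ is superpolynomial in $d$, Theorem 2 and the lower bound (2) differ by a factor of up to $\Lambda$, and we do not close that gap. The lower bound uses gains of high rank, so rank-one gains may admit a better rate. Our guarantees concern one principal direction and hold in expectation. The constants in Theorems 2 and 3 are large and have not been optimized.

## Appendix

### A. Schedule Proofs

#### 1) The bound (5)

Stahl's theorem [20] states that, for real symmetric $X,V$, there is a positive measure $\mu$ on $[\lambda_{\min}(V),\lambda_{\max}(V)]$ with $\operatorname{tr}e^{X+tV}=\int e^{ts}\,d\mu(s)$ for all real $t$.

Take $X=\ln\rho$ and $V=V_{\rm block}$. Differentiating at $t=0$ shows that $\mu$ has mass $1$, mean $0$ and second moment $Q_\rho(V)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
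$$\eta^{-1}\ln\operatorname{tr}e^{\ln\rho+\varepsilon V}\le\varepsilon BQ_\rho(V).$$
The potential grows by the left side plus $\sum_t\langle\rho,A_t\rangle$. ∎

#### 2) Lemma 1

On tails, the active level-$j$ node lies inside the leaf's level-$(j+1)$ ancestor and outside its level-$j$ ancestor. The active nodes are therefore disjoint, and a block consists of at most $(K+1)J$ constant runs. Each level-$j$ node, $1\le j\le J$, is active with probability $\ell_j/(2B)$.

Let $\Phi_j$ be $\ell_j$ times the average of $\psi_j(V_\nu)$ over level-$j$ nodes. By (3), rounds outside the active nodes have zero expected centered gain. By (7), the expected centered gain of the block is at least
$$\frac12\sum_{j=1}^J(\Phi_j-\Phi_{j-1})\ge\varepsilon BQ_\rho(V_{\rm block})-\frac{ab}2.$$
Compare this with (5) and sum over blocks. The potential starts at $L/\eta$ and ends at or above $\lambda_{\max}(\sum_tA_t)$. ∎

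#### 3) Choice of parameters

Both rules will satisfy Lemma 1 with $K$ an absolute constant and with $\varepsilon,a$ of order $1/\theta$. Here $\theta=J$ for the first rule and $\theta=1$ for the second. We show that this gives regret
$$O\big(\sqrt{TL}+\theta JTL/S\big)\quad\text{with }J\lesssim\Lambda. \tag{8}$$

Assume $T\ge L$, since otherwise $\sqrt{TL}\ge T$. Put $n=\min\{S/L,\sqrt{T/L}\}$, and let $J\ge1$ be least with $\theta K^J\ge n$. Then $J\lesssim\Lambda$ and $\theta K^J\le2K\sqrt{T/L}$.

If $S<2(K+1)J$, a fixed vector satisfies (8). Otherwise take
$$b=\big\lceil2(K+1)JT/(SK^J)\big\rceil.$$
There are at most $S/((K+1)J)$ blocks, so the budget is met. The regret is
$$O\big(\theta BL+T/(\theta K^J)\big)=O\big(\theta JTL/S+\theta K^JL+T/n\big),$$
which gives (8). ∎

### B. Upper Bound Proofs

#### 1) Lemma 2

Let $q\sim\mathcal N(0,\rho)$ and $h=\|q\|^2\|Vq\|^2-(q^\top Vq)^2$. The quantity to be bounded is $\mathbb E[h/\|q\|^2]$. Gaussian fourth moments and $\langle\rho,V\rangle=0$ give
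$$\mathbb Eh=\operatorname{tr}\rho V^2+2\operatorname{tr}\rho^2V^2-2\operatorname{tr}\rho V\rho V\ge\operatorname{tr}\rho V^2.$$
By Lagrange's identity, $h$ is a sum of squares of quadratic polynomials. For each such polynomial, Gaussian hypercontractivity bounds the $L^4$ norm by three times the $L^2$ norm. Hence $(\mathbb Eh^2)^{1/2}\le9\,\mathbb Eh$. Also $\mathbb E\|q\|^4\le3$. For $V\ne0$, two applications of Cauchy–Schwarz yield
$$\mathbb E\frac h{\|q\|^2}\ge\frac{(\mathbb Eh)^2}{\mathbb E[h\|q\|^2]}\ge\frac{\mathbb Eh}{9\sqrt3}\ge\frac{\operatorname{tr}\rho V^2}{16}.\qquad∎$$

#### 2) Theorem 1

Write $y(V)=(I-w^\circ w^{\circ\top})Vw^\circ$, $y_i=y(V_i)$, and $c=w^{\circ\top}V_2w^\circ$. Then $\mathbb Ec=0$. The spectrum of $V_2$ has width at most one, so $V_2-cI\succeq-I$.

The first child has zero expected centered gain. Given $w^\circ$, the second has expected centered gain per round
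$$c+\tfrac12x^\top(V_2-cI)x\ge c+\alpha_j\langle y_1,y_2\rangle-\tfrac12\alpha_j^2\|y_1\|^2.$$
We have
$$\langle y_1,y_2\rangle=2\|y(\bar V)\|^2-\tfrac12(\|y_1\|^2+\|y_2\|^2),\qquad \alpha_j+\alpha_j^2\le\alpha_{j-1}.$$
Thus (7) holds with $\psi_j(V)=\alpha_j\mathbb E\|y(V)\|^2$. By Lemma 2 and (4), Lemma 1 applies with $\varepsilon=1/(64J)$ and $a=1/J$. Now use (8). ∎

#### 3) Theorem 2

Fix $K=2^{20}$ and work in an eigenbasis of $\rho$. For $m\ge0$ let $\delta_m=2^{-m}$ and $p_m=2+\delta_m$.

**Bands.** Give index $i$ the $m$-class $\lfloor\delta_m\ln(1/\rho_i)\rfloor$. Let $\mathcal T_m$ keep the entries of a matrix whose row and column $m$-classes differ by at most one, and zero the others. It keeps three block diagonals, so $\|\mathcal T_mX\|\le3\|X\|$. The kept sets increase with $m$ and eventually contain every entry.

Set $\Pi_m=\mathcal T_m-\mathcal T_{m-1}$, with $\mathcal T_{-1}=0$. These maps partition the entries, commute with multiplication by diagonal matrices, and satisfy $\|\Pi_mX\|\le6\|X\|$.

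For $V\in\mathcal V_\rho$, write $U^m=\Pi_mV/6$, so that $\|U^m\|\le1$. Define
$$\Psi(V)=\sum_m\delta_m\Big(\|U^m\rho^{1/2}\|_F^2+\|U^m\rho^{1/p_m}\|_{p_m}^{p_m}\Big).$$
Both terms in parentheses are at most $\operatorname{tr}\rho=1$.

An entry kept by $\Pi_m$, $m\ge1$, has $|\ln\rho_i-\ln\rho_k|>2^{m-1}$. Its coefficient in (4) is therefore at most $2\delta_m(\rho_i+\rho_k)$, and the same bound holds for $m=0$. Hence
$$Q_\rho(V)/144\le\Psi(V)\le4. \tag{9}$$

In the next two lemmas, fix $m$ and write $\delta=\delta_m$, $p=p_m$, and $s=\frac12-\frac1p=\frac\delta{2p}$.

**Lemma 3 (Splitting).** *If $U=\mathcal T_mU$, then $U\rho^{1/2}=P(U)+F(U)$, where*
$$\|\rho^{-1/2}P(U)\|\le3,\qquad\|F(U)\|_F^2\le e\,\|U\rho^{1/p}\|_p^p.$$

*Proof.* Let $Z=U\rho^{1/p}$, and let $Z_a$ keep its columns of class $a$. Put $\tau_a=e^{-a/\delta}$. These columns have $\rho_k\le\tau_a$. The nonzero rows of $Z_a$ have class $a-1$, $a$ or $a+1$, so they have $\rho_i\ge\tau_ae^{-2/\delta}$.

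Split the singular value decomposition as $Z_a=Z_a'+Z_a''$, where $Z_a'$ takes the singular values at most $\zeta_a=\tau_a^{1/p}e^{-1/\delta}$. Set
$$P(U)=\sum_aZ_a'\rho^s,\qquad F(U)=\sum_aZ_a''\rho^s.$$
Then $\|\rho^{-1/2}Z_a'\rho^s\|\le\tau_a^{-1/2}e^{1/\delta}\zeta_a\tau_a^s=1$. Terms whose indices agree modulo $3$ have disjoint rows and disjoint columns. This proves the first bound.

For the second,
$$\|F(U)\|_F^2\le\sum_a\tau_a^{2s}\zeta_a^{-\delta}\|Z_a\|_p^p=e\sum_a\|Z_a\|_p^p\le e\|Z\|_p^p.$$
The last step holds because deleting the off-diagonal blocks of $Z^\top Z$ does not increase its Schatten $p/2$ norm. ∎

**Lemma 4 (Merging).** *Let $U_1,\dots,U_K$ have norm at most one and average $\bar U$. Put $\mu=\frac1K\sum_i\|U_i\rho^{1/p}\|_p^p$. There are matrices $G_i$, depending only on $U_1,\dots,U_{i-1}$, with $\|G_i\|_F\le3e^4\sqrt\mu$ and*
$$K\|\bar U\rho^{1/p}\|_p^p\le(1-\delta/2)\mu+\sum_i\langle G_i,U_i\rho^{1/2}\rangle.$$

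*Proof.* Let $f(Y)=\|Y\|_p^p$, whose gradient is $pY(Y^\top Y)^{\delta/2}$. The Ball–Carlen–Lieb inequality [21] states that, for $p\ge2$,
$$\tfrac12\big(f(Y+X)+f(Y-X)\big)\le\big(\|Y\|_p^2+(p-1)\|X\|_p^2\big)^{p/2}.$$
It bounds the upper symmetric second derivative of $f$ at $Y$, in direction $X$, by $p(p-1)\|Y\|_p^\delta\|X\|_p^2$. Consequently
$$f(Y+X)\le f(Y)+\langle\nabla f(Y),X\rangle+\tfrac{p(p-1)}2(\|Y\|_p+\|X\|_p)^\delta\|X\|_p^2. \tag{10}$$

Let $Z_i=U_i\rho^{1/p}$ and $Y_i=(Z_1+\dots+Z_i)/K$. Put $y=\|Y_{i-1}\|_p$, $z=\|Z_i\|_p$ and $x=y+z/K$. Young's inequality and convexity give
$$x^\delta z^2\le\tfrac\delta pKx^p+\tfrac2pK^{-\delta/2}z^p,\qquad x^p\le4(y^p+z^p/K^2).$$
With $\beta=4\delta/K+(1+\delta)K^{-\delta/2}$, inequality (10) therefore gives
$$f(Y_i)\le\Big(1+\frac{4\delta}K\Big)f(Y_{i-1})+\frac{\langle\nabla f(Y_{i-1}),Z_i\rangle}K+\frac{\beta f(Z_i)}{K^2}.$$
Unrolling with $c_i=(1+4\delta/K)^{K-i}\le e^{4\delta}$, we get
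$$Kf(Y_K)\le\sum_ic_i\langle\nabla f(Y_{i-1}),Z_i\rangle+e^{4\delta}\beta\mu.$$
For $K=2^{20}$ and $\delta\le1$, we have $e^{4\delta}\beta\le0.001\delta+e^{-1.9\delta}\le1-\delta/2$. The claimed inequality follows with $G_i=c_i\nabla f(Y_{i-1})\rho^{-s}$.

It remains to bound $G_i$. The matrix $C=Y_{i-1}^\top Y_{i-1}$ satisfies $C\preceq\rho^{2/p}$. Operator monotonicity gives $C^{\delta/2}\preceq\rho^{2s}$, that is, $\|C^{\delta/4}\rho^{-s}\|\le1$. Hence
$$\|G_i\|_F\le3e^4\|Y_{i-1}C^{\delta/4}\|_F=3e^4f(Y_{i-1})^{1/2}\le3e^4\sqrt\mu,$$
where the last step uses convexity of $f$. ∎

**The rule.** Given children $V_1,\dots,V_K$, apply Lemmas 3 and 4 in each band to $U_i^m=\Pi_mV_i/6$. Call the quantities from Lemma 4 $\mu_m$ and $G_i^m$. Define
$$P_i=\sum_m\frac{\delta_m}6\Pi_m\Big(\frac2K\sum_{k<i}P(U_k^m)\Big),$$
$$F_i=\sum_m\frac{\delta_m}6\Pi_m\Big(\frac2K\sum_{k<i}F(U_k^m)+G_i^m\Big).$$
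Both depend only on earlier children.

Let $\Gamma=\sum_m\delta_m^2\mu_m\le4/3$. The bands are Frobenius-orthogonal and $2\sqrt e+3e^4\le168$, so
$$\|\rho^{-1/2}P_i\|\le12,\qquad\|F_i\|_F^2\le784\,\Gamma.$$
For any matrices $X_i$ with average $\bar X$,
$$K\|\bar X\|_F^2-\frac1K\sum_i\|X_i\|_F^2=\frac2K\sum_{k<i}\langle X_k,X_i\rangle.$$
Apply this to $X_i=U_i^m\rho^{1/2}$, add Lemma 4, and sum with weights $\delta_m$. The result is
$$K\Psi(\bar V)-\frac1K\sum_i\Psi(V_i)+\frac\Gamma2\le\sum_i\langle P_i+F_i,V_i\rho^{1/2}\rangle. \tag{11}$$

Set $\gamma=1/(784K)$ and
$$\Sigma_i=(\rho^{1/2}+\gamma F_i)(\rho^{1/2}+\gamma F_i)^\top+\Big[\rho+\gamma\big(P_i\rho^{1/2}+\rho^{1/2}P_i^\top\big)\Big]. \tag{12}$$
The bracket lies between $(1-24\gamma)\rho$ and $(1+24\gamma)\rho$. Thus $\Sigma_i$ is the covariance of a linear Gaussian step plus independent Gaussian noise, and $\operatorname{tr}\Sigma_i\le4$.

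On child $i$, play a draw from $\mathcal G(\Sigma_i)$ with probability $\operatorname{tr}\Sigma_i/4$, and otherwise play $w^\circ$. By (3) and $\langle\rho,V_i\rangle=0$,
$$\mathbb E\,u_i^\top V_iu_i=\tfrac14\langle\Sigma_i,V_i\rangle\ge\tfrac\gamma2\langle P_i+F_i,V_i\rho^{1/2}\rangle-196\gamma^2\Gamma.$$
Sum over $i$ and apply (11). The terms in $\Gamma$ cancel, because $196K\gamma^2=\gamma/4$. The rule is therefore valid with $\psi_j=\gamma\Psi/2$ at every level.

By (9), Lemma 1 applies with $\varepsilon=\gamma/576$ and $a=2\gamma$. Equation (8) with $\theta=1$ completes the proof. ∎

#### 4) Proposition 1

Use $\varepsilon=1/2$ and write $V_t=V_{\{t\}}$. Draw a uniform round $r$ in each block. Through round $r$, play the vector whose squared entries are the diagonal of $\rho$. Afterwards use the diagonal of $\rho(I+V_r)$, which is a probability vector.

The expected centered gain is
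$$\frac1B\sum_{r<t}\operatorname{tr}\rho V_rV_t\ge\frac{B\operatorname{tr}\rho V_{\rm block}^2-1}2.$$
By (5), the regret is at most $2BL+\lceil T/B\rceil/2$, with at most $2\lceil T/B\rceil$ switches. For $S\ge4$ and $T\ge L$, take $B=\lceil\max\{\sqrt{T/L},4T/S\}\rceil$. In the other cases a fixed vector suffices. ∎

### C. Lower Bound Proof

We prove Theorem 3.

#### 1) Reductions and parameters

On diagonal gains, a learner becomes an experts algorithm by sampling coordinate $i$ with probability $w_i^2$ whenever it adopts a new vector $w$. The lower bound (2) from [8] therefore applies to $R$. This proves the theorem when $\Lambda$ is bounded in terms of $\kappa$. It remains to show $R\gtrsim TL\Lambda/(\kappa S)$ when
$$J=\lfloor\Lambda/(4\kappa)\rfloor$$
exceeds a sufficiently large constant depending on $\kappa$.

Set
$$D=4^J,\quad M=\Big\lfloor\frac L{2J}\Big\rfloor,\quad h=\Big\lceil\frac{30000\,S}{MJ2^J}\Big\rceil,\quad n=2^Jh,\quad N=2^Jh^2.$$
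Since $\Lambda\le\kappa L+2$, we have $M\ge1$, $L/4\le MJ\le L/2$, and $(D+1)^M\le d$. Also $2^J\le S/L$ and $M\le S$. It follows that
$$MJn\ge30000\,S,\qquad n\le240000\,S/L\le\exp(2^{J-2}). \tag{13}$$
The last inequality uses $S/L\le e^{4\kappa(J+1)}$ and the size of $J$.

Averaging $k$ consecutive gains shows $R(kT,d,S)\le kR(T,d,S)$. We may therefore assume $T=Mbn^2$ for an integer $b$. Divide time into $M$ phases, each with $N$ blocks of length $B=b2^J$. Divide each block into $2^J$ leaves of length $b$.

#### 2) The instance

Give every leaf an independent uniform sign. Within each block, for $0\le j<J$, group the leaves into consecutive intervals of $2^{j+1}$ leaves. On the first half of such an interval set $g_t^j=0$. On the second half set
$$g_t^j=2^{-j/2}\operatorname{sign}(\text{sum of the leaf signs in the first half}),$$
with $\operatorname{sign}(0)=0$. Let $g_t=\sum_jg_t^j$, so that $|g_t|\le3.5$.

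Write $\mathbb R^{D+1}=\mathbb Re_0\oplus\mathbb R^D$. Give each block an independent uniform direction $v\in\{\pm D^{-1/2}\}^D$, and put
$$X_t=g_t(e_0v^\top+ve_0^\top)-vv^\top+I_D/D.$$
In phase $k$, let $X_t$ act on the $k$th factor of $(\mathbb R^{D+1})^{\otimes M}$, and extend it by zero to $\mathbb R^d$.

The gains $A_t=(X_t+5I)/10$ are admissible. We bound the expected regret for $X_t$ and divide by $10$. Since the instance is random and oblivious, it suffices to consider deterministic learners.

#### 3) Gain of the best fixed vector

Let $Y=\sum_tg_t$ over one block. The contribution of level $j$ is a sum of $2^{J-j-1}$ independent symmetric terms of size at most $b2^{j/2}$. By the triangle inequality over levels,
$$(\mathbb EY^4)^{1/2}\le\sqrt3\,b^2J^22^{J-1}.$$

Let $\xi$ be the sum of the block's leaf signs. Khintchine's inequality, $\mathbb E|\sum_ia_i\xi_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for uniform signs $\xi_i$, shows that every level contributes at least $b2^J/(2\sqrt2)$ to $\mathbb E[Y\xi]$. Since $\mathbb E\xi^2=2^J$, we get $(\mathbb EY^2)^{1/2}\ge bJ2^{J/2}/(2\sqrt2)$. Hölder's inequality then gives
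$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{bJ2^{J/2}}{20}.$$

The gains of one phase sum to $e_0z^\top+ze_0^\top-B\Delta$, where
$$z=\sum_{k=1}^NY_kv_k,\qquad\Delta=\sum_{k=1}^N(v_kv_k^\top-I_D/D).$$
Use $\|z\|\ge D^{-1/2}\sum_i|z_i|$, then Khintchine's inequality in each coordinate, then Jensen's inequality. This yields
$$\mathbb E\|z\|\ge\sqrt{N/2}\;\mathbb E|Y|\ge bJn/30.$$

The covariance bound for independent isotropic sub-Gaussian vectors [22, Theorem 4.6.1] gives $\mathbb E\|\Delta\|\le C(1+\sqrt{N/D})$ for an absolute constant $C$. Hence $B\,\mathbb E\|\Delta\|\le2Cbn$. Top eigenvalues add across tensor factors, so
$$\mathbb E\,\lambda_{\max}\Big(\sum_tX_t\Big)\ge Mbn\,(J/30-2C). \tag{14}$$

#### 4) Gain of the learner

Let $\mathcal F_t$ be generated by the directions of the blocks, and the signs of the leaves, that have begun by round $t$. Then $w_{t+1}$ is $\mathcal F_t$-measurable.

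Define $r_j(t)=\mathbb E[\sum_{t'>t}g_{t'}^j\mid\mathcal F_t]$. Only the interval containing round $t+1$ contributes, so
$$|r_j(t)|\le b2^{j/2}. \tag{15}$$
The process $\sum_{t'\le t}g_{t'}^j+r_j(t)$ is a martingale.

For a unit vector $w$, let $y$ be the norm of its contraction with $v$ in the current factor. Then
$$w^\top X_tw=2g_tx-y^2+\omega/D.$$
Here $|x|\le y\le1$, and $\omega\le1$ is the squared norm of the part of $w$ whose current factor lies in $\mathbb R^D$. All three numbers are constant within a block.

If $w$ is independent of $v$, then
$$\mathbb E_vy^2=\omega/D,\qquad\Pr_v(y^2>2^{-J})\le2\exp(-2^{J-2}). \tag{16}$$
For the tail bound, write $Dy^2=\|W\xi'\|^2$, where $\|W\|_F\le1$ and $\xi'$ is a uniform sign vector. With $q$ standard Gaussian,
$$\mathbb Ee^{\|W\xi'\|^2/4}=\mathbb Ee^{\langle q,W\xi'\rangle/\sqrt2}\le\mathbb Ee^{\|W^\top q\|^2/4}\le\sqrt2,$$
and Markov's inequality applies.

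Cut time at switches and phase boundaries. This gives at most $S+M$ runs $(\sigma,\tau]$. Their endpoints are stopping times, and each run's vector $w$ is $\mathcal F_\sigma$-measurable. Split a run at $\sigma'$, the smaller of $\tau$ and the first block boundary at or after $\sigma$.

*The first piece.* If $(\sigma,\sigma']$ is nonempty, its values of $x$ and $y$ are $\mathcal F_\sigma$-measurable. Let $\ell=\mathbb E[\sigma'-\sigma\mid\mathcal F_\sigma]$. Optional stopping, (15), and $|g_t^j|\le2^{-j/2}$ give
$$\Big|\mathbb E\Big[\sum_{\sigma<t\le\sigma'}g_t\,\Big|\,\mathcal F_\sigma\Big]\Big|\le\sum_j\min\{2b2^{j/2},\ \ell2^{-j/2}\}\le10\sqrt{b\ell}.$$
The conditional expected gain is thus at most $20y\sqrt{b\ell}-y^2\ell+B/D\le101b$.

*The second piece.* If $(\sigma',\tau]$ is nonempty, extend it to the end $\tau'$ of the block containing $\tau$. The extended piece is a union of whole blocks, and whether a block belongs to it is decided before that block begins. By (16) and the symmetry of $Y$, the expected gain of $w$ on the extended piece is zero.

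The expected gain on $(\sigma',\tau]$ therefore equals the expected loss of $w$ on $(\tau,\tau']$. Given $\mathcal F_\tau$, inequality (15) bounds that loss by
$$2y\sum_{j<J}b2^{j/2}+By^2\le6b+2By^2\le8b+2B\,\mathbf 1\{y^2>2^{-J}\}.$$
Here $w$ is the vector played in the first round of that last block, so it is independent of the block's direction. Each block is charged in this way by at most one run.

Sum over runs and use (16), $BN=bn^2$ and (13):
$$\mathbb E\sum_tw_t^\top X_tw_t\le109b(S+M)+4Mbn^2e^{-2^{J-2}}\le218bS+4Mbn. \tag{17}$$

#### 5) Conclusion of the proof

For large $J$, the bound (14) exceeds the bound (17) by at least $MbnJ/60-218bS$. By (13), this is at least $MbnJ/120$. Since $T=Mbn^2$,
$$R(T,d,S)\ge\frac{TJ}{1200\,n}\gtrsim\frac{TLJ}S\gtrsim\frac{TL\Lambda}{\kappa S}.\qquad∎$$
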